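# A Short Proof of Exactness for Multiagent Forecasting with Dynamic Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooperating agents can forecast a stochastic process represented as a dynamic multiply sectioned Bayesian network (DMSBN) over finite-valued variables. Xiang, Smith and Kroes proved their one-step forecasting algorithms exact for time-invariant DMSBNs, provided that all variables shared by agents have been observed at every past time (and the observations have positive probability). We give a shorter, self-contained proof of this theorem. Once the shared variables are observed, the interface potentials act as constants, and the distributive law shows that the agents jointly carry out the ordinary forward recursion. The proof needs no conditional independence argument and no imported theorem on multiagent inference. Under the same observability assumption, it also shows that a forecast is exact even if communication was omitted in all earlier time intervals.

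*Key words:* Forecasting, probabilistic inference, multiagent systems, junction trees, multiply sectioned Bayesian networks

## 1. Introduction

Many dynamic systems consist of parts that are monitored by different agents. A forecast for one part may depend on observations made in all the others. We consider why such a forecast can be exact when each agent carries only a local summary of the past.

In a dynamic Bayesian network [1], the summary needed for exact inference generally does not factorize. Boyen and Koller [2] impose a factorization and bound the resulting error. Pfeffer [3] gives conditions under which subsystem marginals can be propagated exactly, although observations may destroy this property. In the multiregression dynamic models of Queen and Smith [4], components that start out independent remain so as data arrive.

Under the multiagent paradigm, Xiang, Smith and Kroes [5, 6] extend multiply sectioned Bayesian networks [7] to DMSBNs. Their main theorem (Theorem 1 of [6]) states that their forecasting algorithms are exact when the agent interfaces are observed. The proof tracks local, interface and global consistency through time. At each step it uses d-separation to equate local inference with communication, and it appeals to an exactness theorem for communication from [7].

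The work closest to our argument is that of Bonet and Geffner [8]. They show that a belief state remains a product of local factors when the shared variables are backward deterministic, which includes being fully observed. Our use of the distributive law is the same as theirs, and splitting a network by instantiating variables goes back to conditioning [9]. Their factors are updated independently, whereas the potentials in [6] also absorb messages from other agents.

In this work, we prove the theorem of [6] by following a single quantity, the joint system potential of [7]. Messages do not change it, and observing the interfaces makes its denominator constant. The induction over time therefore never has to determine what communication achieves. That is needed only once, for the final forecast, and follows from the classical junction tree lemma [10, 11], which we prove in full.

Section 2 reviews message passing. Sections 3 and 4 state the model and the algorithms. Section 5 contains the proof, and Section 6 concludes.

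## 2. Background

In this section, we define the inference operations. All variables have finitely many values. A *potential* is a nonnegative function of a finite set of variables, and $B^{\downarrow A}$ denotes $B$ summed over its variables outside $A$. We put $a/0=0$, and we write $B\propto B'$ if the two differ by a positive constant factor.

### 2.1. Potential Trees

**Definition 1.** *A* **potential tree** *is a tree in which each node $u$ carries a potential $B_u$ over a set $W_u$, and each link $uw$ carries a potential $B_{uw}$ over $W_u\cap W_w$. Its* **joint potential** *is*

$$B=\prod_u B_u\Big/\prod_{uw}B_{uw}.$$

*A* **pass** *from $u$ to a neighbor $w$ replaces $B_{uw}$ and $B_w$ by*

$$B'_{uw}=B_u^{\downarrow W_u\cap W_w},\qquad B'_w=B_w\,B'_{uw}/B_{uw}.$$

A *propagation* consists of two rounds relative to a root. In the first, each non-root node passes to its parent after hearing from all its children. In the second, starting from the root, each node passes to its children after hearing from its parent.

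The tree has the *running intersection property* if the nodes containing any given variable form a connected subtree. It is then a *junction tree* (JT). The sets on its nodes are *clusters*, and those on its links are *separators*.

### 2.2. Linked Junction Forests

A linked junction forest (LJF) [7] uses Def. 1 at two levels. Each agent $A^j$ holds a local JT, whose joint potential $B^j$ we call the *agent potential*. The agents are in turn the nodes of a potential tree, whose links carry *interface potentials*. The joint potential of this outer tree is the *joint system potential* (JSP).

**UnifyBelief** is a propagation in a local JT. **CommunicateBelief** is a propagation in the outer tree. During the latter, agents run **UnifyBelief** so that each local JT has been propagated since its last change, both when its agent sends and when the operation ends. Interface potentials are stored and sent in a factorized form, called a linkage tree. We check in Section 5 that this form implements the pass of Def. 1.

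## 3. Dynamic Multiply Sectioned Bayesian Networks

In this section, we list the features of a DMSBN [6] that the proof uses.

A DMSBN is a Bayesian network over disjoint sets of variables $V_0,\dots,V_k$, one per time interval. Each $V_t$ is a union of *subdomains* $V_t^j$, one per agent, which satisfy the running intersection property on a tree of agents. A variable is *public* if it lies in two or more subdomains, and *private* otherwise.

Arcs between different times run from $V_{t-1}^j$ to $V_t^j$. The tails of the temporal arcs of $A^j$ form its *forward interface* $FI_{t-1}^j\subseteq V_{t-1}^j$, where $FI_{-1}^j=\emptyset$. We write

$$\hat V_t^j=V_t^j\cup FI_{t-1}^j,\qquad FI_t=\bigcup_j FI_t^j,\qquad \hat V_t=V_t\cup FI_{t-1}.$$

For each $v\in V_t$, the table $P(v|\pi(v))$ is assigned to exactly one agent whose set $\hat V_t^j$ contains $v$ and its parents $\pi(v)$. The joint distribution of $V_0,\dots,V_t$ is $K_0\cdots K_t$, where

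$$K_t=\prod_{v\in V_t}P(v|\pi(v))$$

is a potential over $\hat V_t$.

The slice for time $t$ is compiled into an LJF $LF_t$. In it, $A^j$ has a local JT $T_t^j$ over $\hat V_t^j$, with a cluster containing $FI_{t-1}^j$ and a cluster containing $FI_t^j$. Each assigned table is multiplied into one cluster and all other factors are constant, so the JSP is proportional to $K_t$. Any passes may be performed to initialize $LF_t$ before it is loaded. In [6] the DMSBN is time-invariant, so that one compiled LJF can be reused. We will not need this assumption.

Let $obs_t$ be the observations on $V_t$, and let $e_t$ be the indicator function of agreement with them. An agent *enters* an observation on its subdomain by multiplying the corresponding indicator into a cluster.

**Definition 2** ([6]). *The time series is* **sufficient** *if, for each $t<k$, every public variable of $V_t$ is observed, its value being available to all agents that share it.*

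Any of the private variables may be observed as well.

## 4. Multiagent Bayesian Forecasting

We restate the two algorithms of [6], keeping their line numbers. Every agent $A^j$ runs both.

**Algorithm 1 (InitialObservation).** *When interval $0$ begins:*

1. Load $T_0^j$.
2. Enter the local part of $obs_0$.
3. Run **UnifyBelief**.

**Algorithm 2 (Forecast).** *Lines 1–6 run when interval $t$ ends, and lines 7–8 run within interval $t+1$:*

1. Compute $B(FI_t^j)$ by marginalizing a cluster potential of $T_t^j$.
2. Discard $T_t^j$ and load $T_{t+1}^j$.
3. Choose a cluster $Q\supseteq FI_t^j$ of $T_{t+1}^j$.
4. Multiply the potential of $Q$ by $B(FI_t^j)$.
5. Take part in **CommunicateBelief**.
6. Read the forecast for time $t+1$ from the normalized cluster potentials.
7. Enter the local part of $obs_{t+1}$.
8. Run **UnifyBelief**.

## 5. Exactness of Forecasting

The following is Theorem 1 of [6], with the meaning of exactness spelled out. Its positivity assumption only ensures that the forecast distribution is defined.

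**Theorem 1.** *Consider a DMSBN with a sufficient time series. Let $0\le i<k$ and $P(obs_0,\dots,obs_i)>0$. Suppose the agents run* **InitialObservation**, *then all of* **Forecast** *for $t=0,\dots,i-1$, and then lines 1–6 for $t=i$. Then the forecasts for time $i+1$ are exact. That is, for each agent $A^j$ and each cluster $C$ of $T_{i+1}^j$,*

$$B^j\propto P(\hat V_{i+1}^j\,|\,obs_0,\dots,obs_i),\qquad B_C\propto P(C\,|\,obs_0,\dots,obs_i).$$

We first establish the classical fact about potential trees [10, 11] that serves both levels of an LJF.

**Lemma 1.** *(a) A pass leaves the joint potential $B$ of a potential tree unchanged. (b) After a propagation in a JT, every node and link carries the marginal of $B$ on its variables.*

Proof: (a) Where $B'_{uw}>0$, we have $B'_w/B'_{uw}=B_w/B_{uw}$. Where $B'_{uw}=0$, we have $B_u=0$, so $B=0$ both before and after the pass.

(b) We use induction on the number of nodes, one node being trivial. The first pass goes from a leaf $u$ to its parent $w$. Put $S=W_u\cap W_w$ and $D=B_u^{\downarrow S}$. After this pass,

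$$B=R\,B_u/D,$$

where $R$ is the joint potential of the tree without $u$. As $B_w$ has just been multiplied by $D$, $R$ vanishes wherever $D$ does. The variables of $W_u\setminus S$ occur at no other node, so summing them out of $B$ gives $RD/D=R$.

The passes not involving $u$ form a propagation in the smaller tree. By induction, they leave there the marginals of $R$, which are marginals of $B$. The pass from $w$ back to $u$ occurs when $B_w$ is final. It puts $R^{\downarrow S}=B^{\downarrow S}$ on the link, and $R^{\downarrow S}B_u/D=B^{\downarrow W_u}$ on $u$. $\square$

The lemma also accounts for linkage trees. After **UnifyBelief**, $B^j$ is the product of its cluster marginals divided by the product of its separator marginals. The linkage tree for an interface $I$ is obtained from the local JT by repeating two steps until only the variables of $I$ remain [7]:

- Delete a variable outside $I$ that lies in just one cluster. This sums the variable out of the quotient.
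- Merge a cluster into a neighbor that contains it. This cancels the cluster marginal against the identical separator marginal. Where these vanish, so does the neighbor's marginal.

Hence the linkage tree represents $(B^j)^{\downarrow I}$. The receiver multiplies the ratios of its new to its old factors into local clusters, and their product is the ratio required by Def. 1.

Call an observed variable *clamped* in an LJF if every agent potential containing it vanishes away from the observed value. Agent potentials change only by multiplication, so clamping persists. We may substitute the observed value for a clamped variable throughout the LJF. This discards only zeros from the agent potentials and the JSP, and so it commutes with their marginalization and with passes between agents.

**Proof of Theorem 1:** Let $\alpha_t=P(\hat V_t,obs_0,\dots,obs_{t-1})$, which is the marginal of $K_0e_0\cdots K_{t-1}e_{t-1}K_t$ on $\hat V_t$. Since $K_{t+1}$ involves the past only through $FI_t$, we have the usual forward recursion

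$$\alpha_0=K_0,\qquad \alpha_{t+1}=K_{t+1}\,(\alpha_te_t)^{\downarrow FI_t}. \tag{1}$$

We show that the following holds for $t=0,\dots,i+1$, from the moment $LF_t$ is loaded (if $t=0$) or has received line 4 (if $t>0$) until $obs_t$ is entered:

$$\text{the JSP of } LF_t \text{ is proportional to } \alpha_t,\text{ and the public variables in } FI_{t-1} \text{ are clamped.} \tag{$*$}$$

By Lemma 1(a), passes at either level preserve $(*)$ and the initial JSP of each LJF. In particular, $(*)$ holds for $t=0$.

Assume $(*)$ for some $t\le i$. Entering $obs_t$ makes the JSP proportional to $\alpha_te_t$, which is not identically zero. By sufficiency, it also clamps the public variables of $V_t$. Every variable held by two agents is now clamped. After substitution, the interface potentials are therefore constants, and the agent potentials have pairwise disjoint sets of variables. So $\alpha_te_t\propto\prod_jB^j$, and the distributive law gives

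$$(\alpha_te_t)^{\downarrow FI_t}\ \propto\ \prod_j (B^j)^{\downarrow FI_t^j}. \tag{2}$$

By Lemma 1, applied to **UnifyBelief**, the $j$th factor in (2) is the potential $B(FI_t^j)$ computed in line 1. Line 4 multiplies these factors into a JSP proportional to $K_{t+1}$. By (1), the result is proportional to $\alpha_{t+1}$. Each factor vanishes away from the observed values of its public variables, so these are clamped in $LF_{t+1}$. This proves $(*)$ for $t+1$.

Finally, substitute the observed values for the public variables of $FI_i$ in $LF_{i+1}$. Each remaining variable of $FI_i$ belongs to one agent, and the sets $V_{i+1}^j$ have the running intersection property. The outer tree is thus a JT. By Lemma 1(b) and $(*)$, line 5 leaves

$$B^j\propto\alpha_{i+1}^{\downarrow \hat V_{i+1}^j}\propto P(\hat V_{i+1}^j\,|\,obs_0,\dots,obs_i).$$

Applying Lemma 1(b) to the last **UnifyBelief** in $T_{i+1}^j$ gives the statement for its clusters. $\square$

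We add two remarks. First, the induction uses line 5 only through Lemma 1(a), which holds for any sequence of passes. This yields the following.

**Corollary 1.** *Under the assumptions of Theorem 1, the forecasts for time $i+1$ remain exact if, for any of the times $t<i$, line 5 was skipped or was stopped between two passes.*

Second, the substitution in the last step of the proof cannot simply be omitted. Proposition 2 of [6] treats the enlarged sets $\hat V_t^j$ as having the running intersection property, but this can fail on the given tree of agents. Suppose three agents in a chain share $x\in V_{t-1}$, and $x$ has temporal children only in the private parts of the two outer agents. Then $x$ lies in both outer sets $\hat V_t^j$ but not in the middle one. Since $x$ is clamped, the proof above covers this case.

## 6. Conclusion

We have proved the exactness theorem of [6] from one invariant and one elementary lemma. Message passing preserves the JSP. When all public variables are observed, the JSP is proportional to the product of the agent potentials, and the agents' forward messages multiply to the true forward message. Only the final communication has to be analyzed, and time invariance plays no part in exactness. The algorithms are unchanged, so their complexity is unaffected.
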